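# A Square-Root Law for Analog Computing: The Price of Digital Accuracy on Noisy Memristors

Claude

*Autonomous unpublished manuscript*

## Abstract

Memristor crossbars perform many multiplications per analog-to-digital conversion, but every stored conductance is noisy. Noise-aware training, weight coding and adaptive readout all aim to recover digital accuracy while keeping this advantage. We prove a limit that applies to all of them at once. Under log-normal device noise of strength $\sigma\le1$, an exact inner product of $W$ binary weights with $K$ conversions takes $\widetilde\Theta(W+\sigma^2W^2/K)$ devices. The lower bound allows arbitrary encodings of weights and inputs, adaptive reads, reuse of devices and unlimited digital processing. The same expression is the worst-case cost of making an analog deep network reproduce a digital one. At relative error $\varepsilon$, the number of devices per weight times the number of conversions per output is $\widetilde\Omega(\sigma^2/\varepsilon^2)$ for layers whose fan-in exceeds their fan-out by a factor $\varepsilon^{-2}$. Plain averaging attains this bound. The lower bounds follow from one structural theorem: the outcome probabilities of $K$ adaptive reads of $N$ noisy devices are approximately polynomials of degree $\widetilde O(\sqrt{NK}/\sigma)$ in the device states.

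## Introduction

In-memory computing stores the weights of a deep neural network (DNN) as conductances and adds their currents on a shared wire. Conversions are expensive, and an ideal crossbar needs only one for an entire inner product. Real devices, however, deviate from their programmed values, and the deviations are added along with the signal.

Ye et al. [1] address this problem by developing perovskite memristors together with a training algorithm. They model stochastic non-ideality by multiplying each weight by $e^\lambda$, with $\lambda\sim\mathcal N(0,\sigma^2)$, and they inject multinomial noise during training. They suggest that analog DNNs can then match digital ones under suitable conditions. Their robustness guarantee limits how many weights may change by a factor outside $\{1/2,1\}$, whereas log-normal noise changes every weight. This leaves the basic question of device–algorithm co-design open. How much device noise can the best possible algorithm compensate for, and at what cost?

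Earlier work answers parts of this question. Sarpeshkar [2] compared the costs of analog and digital precision, and Gonugondla et al. [3] derived precision limits for specific in-memory architectures. Bit slicing [4], weight splitting [5] and low-rank factorization [6] have been studied as particular encodings. Analog error-correcting codes [7] locate a few large errors while tolerating small errors everywhere. Fault-tolerant circuits and neural networks [8, 9] have polylogarithmic overhead, but simulating an inner product gate by gate requires a nonlinear element for every weight. Classical redundancy lower bounds [10] rely on sensitivity to unencoded inputs. We know of no earlier bound relating devices to conversions that permits arbitrary encodings of both operands and adaptive readout. This generality matters, because coding does remove the noise when each device can be read separately.

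In this study, we prove such a bound and match it up to logarithmic factors. The matching constructions combine standard ideas [4, 8]. The main contribution is the converse, which shows that no training method or code can substantially improve on them.

## Results

### A General Model of Device–Algorithm Co-design

An **$(N,K,b)$-scheme** has $N$ devices. An arbitrary programming map assigns each device $e$ a state $s_e\in\{0,1\}^b$, which may depend on all the weights. Each device then acquires an independent noise factor $\xi_e$, which stays fixed during inference. A digital controller knows the input $x$ and makes $K$ conversions

$$
y_j=\sum_{e=1}^N w_{j,e}(s_e)\,\xi_e+2^{-b}Z_j,\qquad j=1,\dots,K. \tag{1}
$$

It chooses the response functions $w_{j,e}:\{0,1\}^b\to[-1,1]$ freely from $x,y_1,\dots,y_{j-1}$, and finally outputs any function of $(x,y)$. The $Z_j$ are independent standard Gaussians, representing a small thermal noise floor. We require $b\ge\log_2(2NK)$.

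We summarize device quality by one number. The devices have **non-ideality index** $\kappa\in(0,1]$ if $\mathbb E|\xi_e|\le2$ and their characteristic functions $\varphi(\theta)=\mathbb Ee^{i\theta\xi_e}$ satisfy

$$
1-|\varphi(\theta)|^2\ge\kappa\,|1-\varphi(\theta)|^2\qquad\text{for all real }\theta. \tag{2}
$$

Log-normal noise with $0<\sigma\le1$ has index $c\sigma^2$. The multinomial noise of [1], which equals zero with probability $p_1$, has index $p_1$ (Supplementary Note 1).

Throughout, $c,c_0,c_1,C$ are positive absolute constants, and $c,C$ may change between occurrences. Tildes hide powers of $\log W$, or of $\log(W/\varepsilon)$ when an accuracy $\varepsilon$ is specified. Log-normal noise always has $0<\sigma\le1$.

### Device–Conversion Trade-off for Exact Computing

**Theorem 1 (Price of an exact inner product).** *Let $a,x$ be independent and uniform in $\{-1,1\}^W$. If an $(N,K,b)$-scheme of index $\kappa$ stores $a$ and outputs $a\cdot x$ with probability at least $2/3$, then*

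$$
N\ge \frac{cW}{b},\qquad NK\ge\frac{c\,\kappa W^2}{b^3}.
$$

*For log-normal devices and every $1\le K\le W$, there is a scheme with $K$ conversions, $b=O(\log W)$ and $N=\widetilde O(W+\sigma^2W^2/K)$ that succeeds with probability at least $2/3$ for every $a$ and $x$.*

The optimal device count is therefore $\widetilde\Theta(W+\sigma^2W^2/K)$ over the whole range from one conversion to one per weight. Up to logarithms, about $1/\sigma^2$ weights can share a conversion at no extra cost. Every further saving in conversions requires a proportional increase in devices.

### Device–Conversion Trade-off at Finite Precision

DNNs often need only approximate products. Consider a layer $A=\operatorname{diag}(A_1,\dots,A_J)$ with $m\times n$ blocks. It has fan-in $n$, fan-out $m$, $M=Jm$ outputs and $W=Mn$ weights. Dense layers have $J=1$. Let all weights and input coordinates be independent standard Gaussians, so that $\mathbb E\|Ax\|^2=W$. A scheme has **accuracy $\varepsilon$** if its output $\hat z$ satisfies

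$$
\Pr\big[\|\hat z-Ax\|^2\le\varepsilon^2W\big]\ge2/3.
$$

**Theorem 2 (Price of precision).** *Let $\varepsilon\le c_0$, $m\le c_0n$ and $K\ge M$. Every $(N,K,b)$-scheme of index $\kappa$ and accuracy $\varepsilon$ satisfies $N\ge cW/b$ and*

$$
\frac NW\cdot\frac KM\ \ge\ \frac{c\,\kappa}{b^3}\,\min\Big\{\frac1{\varepsilon^2},\frac nm\Big\}.
$$

*For log-normal devices, accuracy $\varepsilon$ is attainable with $b=O(\log(W/\varepsilon))$, $K=\widetilde O(M)$ and*

$$
N/W=\widetilde O\big(1+\sigma^2\min\{\varepsilon^{-2},n\}\big).
$$

With polylogarithmically many conversions per output, the bounds match whenever $m\le\varepsilon^2n$. They also match at every $\varepsilon\le c_0$ when $m=1$. In the first case, storing $O(1+\sigma^2/\varepsilon^2)$ copies of each weight and averaging is optimal up to logarithms. In particular, no general scheme has polylogarithmic overhead in both devices and conversions.

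### The Square-Root Law

Let $\mathcal B=[-60N,60N]^K$. The readings lie in this box with probability at least $19/20$. Write $s_S$ for the states of the devices in a set $S$.

**Theorem 3 (Square-root law).** *Fix an $(N,K,b)$-scheme of index $\kappa$. Let $F(x,y)$ be complex-valued, with $|F|\le1$ and $F=0$ for $y\notin\mathcal B$. Put $\Phi(s,x)=\mathbb E[F(x,y)\mid s,x]$.*

*(i) Let $0<p<1$ and $D=\lceil37bK/(p\kappa)\rceil$. For each $S\subseteq[N]$ there is a function*

$$
P_S(s,x)=\sum_{T\subseteq[N]\setminus S,\ |T|\le D}c_{S,T}(s_S,s_T,x),
$$

*with bounded terms, such that the following holds. If $S$ contains each device independently with probability $p$, then for every $s$ and $x$,*

$$
\mathbb E_S|\Phi(s,x)-P_S(s,x)|^2\le2^{-20K}.
$$

*(ii) The function $\Phi$ is uniformly within $2^{-9}$ of a sum of functions, each depending only on $x$ and at most $40\sqrt{bNK/\kappa}$ device states.*

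The proof writes $\Phi$ as a combination of products over devices and approximates each product with very small error. This follows the pattern of Sherstov's treatment of combinations of conjunctions [11], which builds on small-error approximations of AND [12, 13]. Here the factors are complex numbers constrained only by (2), and we need a new approximation lemma for them. Revealing a random set of devices is borrowed from cell sampling [14, 15]. Complex analysis has been used in a related way to handle random erasures [16]. The proofs are in Supplementary Notes 2–4.

### Discussion on the Equivalence of Analog and Digital DNNs

#### Implications for deep networks

The same trade-off governs networks in which every connection is noisy and there is no digital controller. Each neuron then counts as one conversion (see Materials and Methods).

**Theorem 4 (Analog–digital equivalence).** *Assume log-normal noise and sufficiently large $W$.*

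*(i) Consider any digital DNN with $W$ weights and at most $K\le W$ neurons, of any depth. There is an analog network with $\widetilde O(K)$ neurons, $\widetilde O(W+\sigma^2W^2/K)$ devices and $b=O(\log W)$ that reproduces its output on each input with probability at least $1-1/W$.*

*(ii) If an analog network with $K$ neurons and $N$ devices computes a Boolean function $f$ with probability at least $2/3$ on each input, then $NK\ge c\sigma^2\deg_{1/3}(f)^2/b$.*

Here $\deg_{1/3}(f)$ is the least degree of a real polynomial uniformly within $1/3$ of $f$. Majority on $W$ bits is a single digital neuron. It needs at least $W$ devices, and Paturi [17] proved that its approximate degree is $\Theta(W)$. Thus part (i) is optimal in the worst case up to logarithms, whatever the architecture, activations or training method.

#### Implications for device design

Suppose a device costs $E_d$ and a conversion costs $E_c$. Optimizing $K$ in Theorem 1 shows that the least cost of an exact inner product is

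$$
\widetilde\Theta\big(E_dW+\sigma W\sqrt{E_dE_c}+E_c\big).
$$

An ideal crossbar pays only the first and last terms. The middle term is the unavoidable cost of noise, and fabrication reduces it in proportion to $\sigma$.

#### Scope of the bounds

The results are scaling laws, and the constants obtained are too small for numerical design. Theorem 2 gives no lower bound for square layers, and we do not know whether its dependence on $K$ is tight when $K\gg M$.

The square case meets a known obstacle. A data structure with $N$ bits and $K$ bit probes gives a scheme with $N$ log-normal devices and $K$ conversions. For exact $n\times n$ binary products, a bound $NK\ge n^{3+\delta}$ with fixed $\delta>0$ would therefore imply probe lower bounds well beyond those given by cell sampling [15, 18].

## Conclusion

Analog DNNs can reproduce digital DNNs of any depth, and the worst-case price is $\widetilde\Theta(W+\sigma^2W^2/K)$ devices for about $K$ conversions. For inner products, this price remains even with arbitrary coding and an ideal adaptive controller. For layers with a sufficiently large ratio of fan-in to fan-out, the $\sigma^2/\varepsilon^2$ cost of averaging is also unavoidable. In these settings algorithms can gain only logarithmic factors over simple constructions, so larger gains must come from the hardware.

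## Materials and Methods

### 1. Analog Schemes

All maps are measurable. The law of $\xi_e$ may depend on $e$ and $s_e$, provided each such law has index $\kappa$. Shared randomness does not affect the lower bounds in Theorems 1 and 2, since a best seed can be fixed.

An ordinary crossbar has $w_{j,e}(s_e)=\text{voltage}\times\text{conductance}(s_e)$. General response functions also cover nonlinear current–voltage curves, weight-dependent wiring and non-monotonic programming curves such as those in [1]. A device may take part in any number of conversions.

The programming map does not see $\xi$. With write-and-verify programming, $\xi$ therefore represents the error that remains or arises afterwards. Noise that is redrawn at each read is covered by counting a device once for each conversion in which it can take part. The floor $2^{-b}Z_j$ is an addition to the model of [1], and its size enters the bounds only through $b$.

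Since $\mathbb E\max_j|y_j|\le2N+2^{-b}K\le3N$, Markov's inequality gives

$$
\Pr[y\notin\mathcal B\mid s,x]\le1/20. \tag{3}
$$

### 2. Analog and Digital Networks

An **analog network** is an acyclic multigraph with $K$ neurons and $N$ edges, each edge being one device. Its sources are the input bits and the constant $1$. Each edge has a nominal weight in $[-1,1]$, multiplied by its noise factor. A neuron adds its weighted inputs and the floor noise, then applies an arbitrary activation with values in $[-1,1]$. As before, $b\ge\log_2(2NK)$.

A **digital DNN** is a noiseless acyclic network whose inputs, weights and activations are $O(\log W)$-bit integers. Biases count as weights. Each activation is computed from the weighted sum by a Boolean circuit of size polylogarithmic in $W$. Threshold units and requantized ReLU units are examples.

## Supplementary Information

### Supplementary Note 1: The Non-ideality Index

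**Lemma 1 (Index of common noise laws).** *Log-normal noise has index $c\sigma^2$. Any law with $\mathbb E|\xi|\le2$ and an atom of mass $p_1>0$ at zero has index $p_1$.*

*Proof.* The log-normal density is at least $1/(10\sigma)$ on $[1,1+\sigma]$. Its law is therefore a mixture containing the uniform law on that interval with weight $1/10$. Consequently,

$$
1-|\varphi(\theta)|^2\ge1-|\varphi(\theta)|\ge\frac1{10}\Big(1-\Big|\frac{\sin(\sigma\theta/2)}{\sigma\theta/2}\Big|\Big)\ge c\sigma^2\min\{1,\theta^2\}.
$$

Also $\mathbb E\xi=e^{\sigma^2/2}<2$, so $|1-\varphi(\theta)|\le2\min\{1,|\theta|\}$. This proves the first claim.

For the second, write $\varphi=p_1+(1-p_1)\omega$ with $|\omega|\le1$. Then

$$
1-|\varphi|^2=(1-p_1)(1-|\omega|^2)+p_1(1-p_1)|1-\omega|^2\ge p_1|1-\varphi|^2.\qquad\square
$$

### Supplementary Note 2: Proof of the Square-Root Law

Let $\Omega=\{v\in\mathbb C:1-|v|^2\ge\kappa|1-v|^2\}$. This is a compact subset of the closed unit disc.

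**Lemma 2 (Approximation of a sampled product).** *Let $0<p<1$ and let $D\ge0$ be an integer. For $S\subseteq[N]$ and $T\subseteq[N]\setminus S$ with $|T|\le D$, there are continuous functions $Q_{S,T}$ on $\Omega^N$, depending only on the coordinates in $S\cup T$, such that*

$$
\mathbb E_S\Big|\prod_{e=1}^Nv_e-\sum_TQ_{S,T}(v)\Big|^2\le\frac{(1+p\kappa)^{-D}}{p\kappa}\qquad\text{for all }v\in\Omega^N.
$$

*Here $S$ contains each index independently with probability $p$.*

*Proof.* Put $q=1-p$ and $\rho=\sqrt{1+p\kappa}$. For a single $v\in\Omega$, define

$$
\alpha=\frac{1-v}{1-qv},\qquad\beta=\frac{pv}{1-qv},\qquad f_v(z)=\frac{1-\alpha z}{1-q\alpha z},\qquad g_v(z)=\frac{\beta}{1-q\alpha z}.
$$

Since $1-\alpha=\beta$ and $1-q\alpha=p/(1-qv)$, we have

$$
f_v(0)=1,\qquad f_v(1)=g_v(1)=v.
$$

The identity $|1-qv|^2-p^2|v|^2=q|1-v|^2+p(1-|v|^2)$ gives

$$
1-|\beta|^2\ge(q+p\kappa)|\alpha|^2\ge q\rho^2|\alpha|^2.
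$$

For $|z|\le\rho$, this shows that $|q\alpha z|\le\sqrt q<1$. Thus $f_v$ and $g_v$ are holomorphic on a neighborhood of that disc. It also shows that

$$
|1-q\alpha z|^2-q|1-\alpha z|^2=p(1-q|\alpha z|^2)\ge p|\beta|^2,
$$

or equivalently,

$$
q|f_v(z)|^2+p|g_v(z)|^2\le1\qquad(|z|\le\rho). \tag{4}
$$

Now set

$$
H_S(z)=\prod_{e\in S}g_{v_e}(z)\prod_{e\notin S}f_{v_e}(z)=\sum_{k\ge0}h_{S,k}z^k.
$$

For every $S$ we have $H_S(1)=\prod_ev_e$. Independence and (4) give $\mathbb E_S|H_S(z)|^2\le1$ on $|z|=\rho$. By Parseval's identity, $\sum_k\rho^{2k}\mathbb E_S|h_{S,k}|^2\le1$. Cauchy–Schwarz then yields

$$
\mathbb E_S\Big|\sum_{k>D}h_{S,k}\Big|^2\le\sum_{k>D}\rho^{-2k}=\frac{(1+p\kappa)^{-D}}{p\kappa}.
$$

Finally, expand

$$
H_S=\sum_{T\subseteq[N]\setminus S}\ \prod_{e\in S}g_{v_e}\prod_{e\in T}(f_{v_e}-1).
$$

Let $Q_{S,T}$ be the sum of the Taylor coefficients of order at most $D$ of the term indexed by $T$. That term vanishes to order at least $|T|$ at zero, so $Q_{S,T}=0$ when $|T|>D$. The remaining $Q_{S,T}$ are continuous, depend only on $v_{S\cup T}$, and sum to $\sum_{k\le D}h_{S,k}$. $\square$

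**Proof of Theorem 3.** (i) If $p\kappa\le1/N$, then $D\ge N$ and we may take $P_S=\Phi$. Assume therefore that $1/(p\kappa)<N\le2^b$.

Put $\eta=2^{-b}$. Conditional on $s,x,\xi$, the chain rule gives the density of $y$ as

$$
(2\pi\eta^2)^{-K/2}\prod_{j=1}^K\exp\Big(-\frac{\big(y_j-\sum_ew_{j,e}(s_e)\xi_e\big)^2}{2\eta^2}\Big).
$$

Here $w_{j,e}$ is the function chosen after seeing $x,y_1,\dots,y_{j-1}$. Once $(x,y)$ is fixed, all these functions are fixed, so this formula accounts for adaptivity.

Apply $e^{-t^2/(2\eta^2)}=\mathbb Ee^{-i\omega t}$, with $\omega\sim\mathcal N(0,\eta^{-2})$, to each factor. Averaging over the independent $\xi_e$ and integrating against $F$ gives

$$
\Phi(s,x)=\Gamma\ \mathbb E_{y,\omega}\Big[F(x,y)e^{-i\omega\cdot y}\prod_{e=1}^Nv_e\Big],\qquad v_e=\varphi_{e,s_e}\Big(\sum_j\omega_jw_{j,e}(s_e)\Big). \tag{5}
$$

In this expectation $y$ is uniform on $\mathcal B$ and $\omega\sim\mathcal N(0,\eta^{-2}I_K)$ is independent of it. The prefactor is

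$$
\Gamma=\Big(\frac{120N}{\eta\sqrt{2\pi}}\Big)^K\le(24\cdot4^b)^K\le2^{8bK}.
$$

The law of $(y,\omega)$ in (5) does not depend on $s$. Each $v_e$ lies in $\Omega$ by (2) and depends on $s$ only through $s_e$.

Define $c_{S,T}$ by replacing $\prod_ev_e$ in (5) with $Q_{S,T}(v)$. These functions are bounded and have the required dependence on $s$. Jensen's inequality, Lemma 2 and $1+p\kappa\ge2^{p\kappa}$ give

$$
\mathbb E_S|\Phi-P_S|^2\le2^{16bK}\cdot2^b\cdot2^{-37bK}\le2^{-20K}.
$$

(ii) Let $p=\sqrt{bK/(\kappa N)}$. If $p\ge1$, then $N\le\sqrt{bNK/\kappa}$ and $\Phi$ itself has the required form. Otherwise, average $P_S$ conditionally on $|S|\le2pN$. This event has probability at least $1/2$, so the error is at most $2\cdot2^{-10K}\le2^{-9}$. Each term depends on at most $2pN+D\le40\sqrt{bNK/\kappa}$ states. $\square$

### Supplementary Note 3: Proofs of the Lower Bounds

We work in the complex space $L^2$ of functions of the random input $x$, with $\langle f,g\rangle=\mathbb E_xf\bar g$. The next lemma says that revealing a few device states confines the behavior of a scheme to a small subspace.

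**Lemma 3 (Small subspaces).** *Let the weights $A$, the input $x$ and an auxiliary variable $u$ be independent. Let $F_u$ be a jointly measurable family of functions as in Theorem 3, and put $\Phi_{A,u}(x)=\mathbb E[F_u(x,y)\mid s(A),x]$. For $0<p\le1$, there are a set $S$ with $|S|\le4pN$ and subspaces $V(u,s_S)\subseteq L^2$ of dimension at most $R$ such that*

$$
\mathbb E_{A,u}\operatorname{dist}\big(\Phi_{A,u},V(u,s_S(A))\big)\le2^{1-10K},\qquad\ln R\le\frac{60b^2K}{p\kappa}.
$$

*If $p=1$, one can take $R=1$.*

*Proof.* If $p=1$, take $S=[N]$ and the span of $\Phi_{A,u}$. Otherwise, let $V(u,s_S)$ be spanned by the functions $c_{S,T}(s_S,\tau,\cdot)$ from Theorem 3(i), over all $T$ and all assignments $\tau$ to $T$. There are at most $R=(1+N2^b)^D\le2^{2bD}$ of them.

Averaged over $S$, the expected distance is at most $2^{-10K}$. It exceeds twice this value with probability at most $1/2$, and $|S|>4pN$ with probability at most $1/4$. Some $S$ avoids both events. $\square$

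For unit vectors $\chi_{A,u}\in L^2$, let $\psi(A,u)\in[0,1]$ be the norm of the projection of $\chi_{A,u}$ onto $V(u,s_S(A))$. Split $\Phi_{A,u}$ into its projection and the remainder. Since $\|\Phi_{A,u}\|\le1$, this gives

$$
\mathbb E\psi\ge\big|\mathbb E\langle\Phi_{A,u},\chi_{A,u}\rangle\big|-2^{1-10K}. \tag{6}
$$

**Proof of the lower bound in Theorem 1.** By decreasing $c$, we may assume $W\ge20$. No auxiliary variable is needed. Let $\hat z$ be the output, and take

$$
F=\mathbf 1_{\mathcal B}(y)e^{i\pi\hat z/4},\qquad\chi_a(x)=e^{i\pi a\cdot x/4},\qquad p=\min\Big\{1,\frac W{16Nb}\Big\}.
$$

By (3),

$$
\operatorname{Re}\mathbb E\langle\Phi_a,\chi_a\rangle\ge\tfrac23-\tfrac1{20}-\tfrac13>\tfrac14.
$$

Hence (6) gives $\mathbb E\psi\ge1/5$.

The $2^W$ functions $\chi_a$ are orthonormal, because $\langle\chi_a,\chi_{a'}\rangle=\prod_i\cos(\pi(a_i-a_i')/4)$. Their squared projections onto any subspace therefore sum to at most its dimension. There are at most $2^{b|S|}\le2^{W/4}$ subspaces, so

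$$
\tfrac1{25}\le\mathbb E\psi^2\le2^{-W}\,2^{W/4}R.
$$

Thus $R\ge2^{W/2}$. This excludes $p=1$, so $Nb>W/16$. Substituting $p=W/(16Nb)$ into the bound on $\ln R$ gives $NK\ge c\kappa W^2/b^3$. $\square$

**Proof of the lower bound in Theorem 2.** Fix

$$
\gamma=e^{-42},\qquad c_1=\tfrac12\ln(1+4\gamma),\qquad c_0=c_1/240,
$$

and put

$$
t=\lceil\max\{\varepsilon^2n,2m\}\rceil,\qquad p=\min\Big\{1,\frac{c_1W}{48Nb}\Big\}.
$$

The assumptions imply

$$
5Mt\le\frac{c_1W}{12},\qquad\frac nt\ge\frac14\min\Big\{\frac1{\varepsilon^2},\frac nm\Big\}. \tag{7}
$$

*Step 1: Accuracy forces large projections.* Apply Lemma 3 with

$$
u\sim\mathcal N(0,I_M/t),\qquad F_u=\mathbf 1_{\mathcal B}(y)e^{iu\cdot\hat z},\qquad\chi_{A,u}(x)=e^{iu\cdot Ax}.
$$

With probability at least $1/2$, both $y\in\mathcal B$ and $\|\hat z-Ax\|^2\le\varepsilon^2W\le tM$. Averaging over $u$ therefore gives

$$
\mathbb E\langle\Phi_{A,u},\chi_{A,u}\rangle=\mathbb E\Big[\mathbf 1_{\mathcal B}(y)e^{-\|\hat z-Ax\|^2/(2t)}\Big]\ge\tfrac12e^{-M/2}.
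$$

Since $K\ge M$, (6) implies $\mathbb E\psi\ge\frac14e^{-M/2}$. Take independent copies $u_1,\dots,u_t$ of $u$. By Jensen's inequality,

$$
\mathbb E\prod_{k=1}^t\psi(A,u_k)^2=\mathbb E_A\big(\mathbb E_u\psi^2\big)^t\ge(\mathbb E\psi)^{2t}\ge e^{-4Mt}. \tag{8}
$$

*Step 2: The frequencies are rarely degenerate.* Let $G_j$ be the $m\times t$ matrix whose $k$th column is the part of $u_k$ belonging to block $j$. Call $(u_1,\dots,u_t)$ *regular* if

$$
\prod_{j=1}^J\det(I+4G_jG_j^{\mathsf T})\ge e^{c_1M}.
$$

For each of the $M$ rows, let $\delta_i$ be its distance from the span of the earlier rows in the same block. The matrix $I+4G_jG_j^{\mathsf T}$ is the Gram matrix of the rows of $[\,I\ \ 2G_j\,]$. Gram–Schmidt shows that the product of determinants is at least $\prod_i(1+4\delta_i^2)$.

The variables $t\delta_i^2$ are independent chi-squared variables, each with at least $t-m+1\ge t/2$ degrees of freedom. Applying Markov's inequality to $e^{-t\delta_i^2/(2\gamma)}$ gives

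$$
\Pr[\delta_i^2\le\gamma]\le e^{t/2}(1+1/\gamma)^{-t/4}\le e^{-10t}.
$$

An irregular tuple has $\delta_i^2\le\gamma$ for at least $M/2$ rows. As $t\ge2$, its probability is at most

$$
2^Me^{-5Mt}\le\tfrac12e^{-4Mt}. \tag{9}
$$

*Step 3: Regular frequencies force small projections.* Fix a regular tuple. Let $X=(x_1,\dots,x_t)$ consist of independent copies of the input, and put $\Xi_A(X)=\prod_k\chi_{A,u_k}(x_k)$.

Let $X'$ be an independent copy of $X$. For coordinate $l$ of input block $j$, let $d_{j,l}\in\mathbb R^t$ list the values of that coordinate in $x_k-x_k'$, for $k=1,\dots,t$. These vectors are independent with law $\mathcal N(0,2I_t)$. Averaging over the Gaussian weights gives

$$
\mathcal K(X,X'):=\mathbb E_A\,\Xi_A(X)\overline{\Xi_A(X')}=\exp\Big(-\tfrac12\sum_{j,l}\|G_jd_{j,l}\|^2\Big).
$$

For any function $h(X)$ of $L^2$ norm one, Cauchy–Schwarz and a Gaussian integral now give

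$$
\mathbb E_A|\langle\Xi_A,h\rangle|^2\le(\mathbb E\mathcal K^2)^{1/2}=\prod_j\det(I+4G_jG_j^{\mathsf T})^{-n/4}\le e^{-c_1W/4}.
$$

The product $\prod_k\psi(A,u_k)^2$ is the squared norm of the projection of $\Xi_A$ onto $\bigotimes_kV(u_k,s_S(A))$. There are at most $2^{b|S|}$ such spaces, each of dimension at most $R^t$. Summing over an orthonormal basis of each one yields

$$
\mathbb E_A\prod_k\psi(A,u_k)^2\le2^{b|S|}R^te^{-c_1W/4}. \tag{10}
$$

*Step 4: Comparison.* Since $\psi\le1$, (8)–(10) imply

$$
\tfrac12e^{-4Mt}\le2^{b|S|}R^te^{-c_1W/4}.
$$

Taking logarithms gives

$$
c_1W/4\le5Mt+4pNb+t\ln R.
$$

Each of the first two terms on the right is at most $c_1W/12$. Therefore $t\ln R\ge c_1W/12$. This excludes $p=1$, so $Nb>c_1W/48$. The bound on $\ln R$ in Lemma 3 then gives

$$
NK\ge\frac{c\kappa W^2}{b^3t}=\frac{c\kappa}{b^3}\,WM\,\frac nt.
$$

Together with (7), this proves the claim. $\square$

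**Proof of Theorem 4(ii).** Regard the network as a scheme whose controller has no input. A device leaving an input node stores that input bit, and all other devices have a fixed state. In topological order, the pre-activations have the form (1), because earlier activations are functions of earlier readings.

Let $F$ indicate that $y\in\mathcal B$ and the output is $1$. Then $\Phi\ge2/3-1/20$ when $f=1$, and $\Phi\le1/3$ when $f=0$.

The real part of the approximation in Theorem 3(ii) is a polynomial in the input bits of degree at most $40\sqrt{bNK/\kappa}$. Its values lie in $[0.61,1.01]$ when $f=1$ and in $[-0.01,0.34]$ when $f=0$. By the Weierstrass theorem, some fixed univariate polynomial maps these intervals to within $1/3$ of $1$ and $0$, respectively. Composing gives $\deg_{1/3}(f)\le C\sqrt{bNK/\kappa}$, and Lemma 1 completes the proof. $\square$

### Supplementary Note 4: Matching Constructions

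We may take $W$ sufficiently large. For log-normal noise, put $\mu=\mathbb E\xi\ge1$ and note that $\operatorname{Var}\xi=(e^{\sigma^2}-1)\mu^2\le2\sigma^2\mu^2$.

**(Basic read)** Suppose $\Sigma$ is a sum of at most $L$ terms from $\{-1,0,1\}$. Carry each term on $r=\lceil80\sigma^2L\rceil$ devices and read them together. Then $y/(r\mu)$ has mean $\Sigma$ and variance at most $1/40+4^{-b}\le1/20$, provided $b\ge3$. By Chebyshev's inequality, its distance from $\Sigma$ is less than $1/2$ with probability at least $4/5$. Repeating on separate devices and taking a majority reduces the failure probability exponentially.

**Proof of the upper bound in Theorem 1.** Split the coordinates into $k$ blocks of size at most $\lceil W/k\rceil$. Obtain each block sum by $O(\log(2k))$ basic reads, with failure probability at most $1/(3k)$. For $k=1$, one read suffices. The controller adds the results. A budget of $K$ conversions allows $k=\Omega(K/\log(2K))$, and the device count is $\widetilde O(W(1+\sigma^2W/K))$. $\square$

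**Proof of the upper bound in Theorem 2.** Truncate and round the weights and inputs to $O(\log(W/\varepsilon))$ bits. With enough bits, the resulting output error is at most $\varepsilon\sqrt W/2$ with probability at least $0.99$, and each rounded entry has second moment at most $2$. There are two ways to evaluate the rounded product.

First, store each weight on $r=\lceil C\sigma^2/\varepsilon^2\rceil$ devices and make one conversion per output, scaling the responses into $[-1,1]$. Device noise contributes expected squared error at most $8\sigma^2W/r$. The floor is negligible for a suitable $b=O(\log(W/\varepsilon))$. Markov's inequality gives accuracy $\varepsilon$ with $N=O(W(1+\sigma^2/\varepsilon^2))$.

Second, split the weights and inputs into bit planes. Each output is a fixed linear combination of polylogarithmically many binary inner products of length $n$. Repeated basic reads recover all of them exactly with probability at least $0.9$. This uses $K=\widetilde O(M)$ and $N=\widetilde O(W(1+\sigma^2n))$. Choose the cheaper construction. $\square$

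**Proof of Theorem 4(i).** Use the activation $\mathbf 1[y>0]$ and $b=\lceil6\log_2W\rceil$.

*Boolean logic.* For bits $z_1,z_2$, consider a neuron with pre-activation

$$
W^{-4}\xi_0-z_1\xi_1-z_2\xi_2+2^{-b}Z.
$$

It computes $\operatorname{NOR}(z_1,z_2)$ whenever the three noise factors lie in $[W^{-1},W]$ and $|Z|<W$. The failure probability is $O(e^{-(\ln W)^2/2})$, which is at most $W^{-4}$ for large $W$. Boolean circuits can therefore be implemented with constant overhead.

*Counting.* Let $B=\lceil W/K\rceil$. The number of ones among at most $B$ bits can be found one binary digit at a time, starting with the most significant. Each step tests the sign of an integer affine function of the bits and the digits already found. Doubling the function and adding one makes its value odd, and hence nonzero. The resulting value is a sum of $O(B)$ terms from $\{-1,0,1\}$.

A basic read performs this test with one neuron. Using $O(\log W)$ copies and a NOR circuit for their majority reduces the failure probability to $W^{-3}$. One count thus takes $\widetilde O(1)$ neurons and $\widetilde O(B+\sigma^2B^2)$ devices.

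*Assembly.* In two's complement, each digital weighted sum is a signed combination, with powers of two as coefficients, of $O(\log^2W)$ counts. Each count runs over one bit plane of the incoming activations, restricted to the connections that have a specified weight bit equal to one.

Split these counts into blocks of size at most $B$. The whole network has $\widetilde O(K+W/B)=\widetilde O(K)$ blocks. NOR circuits add the block counts and evaluate the activations, at polylogarithmic cost per block and per neuron. Since $KB\le2W$, the total is $\widetilde O(K)$ neurons and $\widetilde O(W+\sigma^2W^2/K)$ devices.

Fix an input. If the output is wrong, some first component fails on the values it receives in the ideal computation. There are $\widetilde O(W)$ components, and each fails on those values with probability at most $W^{-3}$. The total failure probability is at most $1/W$. $\square$
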